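# Adapting to Unknown Transferability via Audited Critics under Low Bellman Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-domain reinforcement learning (CDRL) reuses a source-domain critic in a target domain with different states and actions. Neither the inter-domain mapping nor the usefulness of the critic is known in advance. Generic model selection handles this by giving up either the benefit of transfer or the worst-case guarantee. We show that both can be kept when the target has a finite, realizable critic class $\mathcal Q$ of Q-type Bellman rank $d$.

Given any list of mapped source critics, our algorithm $Q$Audit has regret $\tilde O(\sqrt{d\kappa T})$ over $T$ episodes, plus a term that is polylogarithmic in $T$ and polynomial in $d$, $\ln|\mathcal Q|$ and the horizon. Here $\kappa$ is the smaller of $d$ and $\inf_i(1+\ln i+T\delta_i^2)$, where $\delta_i$ is the cross-domain Bellman error of the $i$-th critic. The algorithm knows none of $d$, $i$, $\delta_i$, and it certifies every policy that it plays.

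For $\ln(dT)\lesssim\ln i\lesssim d$ and $T\ge d\ln i$, the leading term is optimal up to logarithms, even for a learner who is promised that one of the first $i$ critics is exact. We also prove that the critic is essential. There are linear bandits, with $T$ between order $d^2$ and $e^{cd}$, on which an exact source *policy and its value* give at most a polylogarithmic gain to any learner that keeps the minimax guarantee. The results are statistical; the algorithm is not computationally efficient.

## 1 Introduction

CDRL aims to save target-domain samples by exploiting a model trained in a cheaper source domain. When the state and action spaces differ, the model must be read through inter-domain mappings $(\phi,\psi)$. Chen et al. (2026) proposed to judge the mapped critic $Q_{\rm src}(\phi(s),\psi(a))$ by its Bellman error in the target, and to blend it with a target critic. Their method, $Q$Avatar, has a sample complexity equal to the better of a transfer rate and a from-scratch rate.

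Two obstacles separate this result from a guarantee for online learning.

(i) *Exploration.* Their analysis requires an initial distribution that charges every state-action pair, and its constant grows with the inverse of the smallest such probability. Without this assumption, a source critic can be consistent wherever the learner goes and still hide a better policy.

(ii) *The cost of distrust.* Looking for that policy incurs regret even when the source is right. Suppose that transfer would give regret $\sqrt{dT}$ and learning from scratch gives $d\sqrt T$. The black-box combination of Marinov and Zimmert (2021) yields two guarantees whose product is at least $d^2T$. Keeping the second guarantee therefore erases the first. The same authors prove that a trade-off is unavoidable for general policy classes.

This leads to the following question.

> *Can a learner that must explore, and does not know whether its source is transferable, match a learner that knows?*

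We show that it can under low Bellman rank, up to logarithms and a lower-order term. A critic predicts the value of every policy, and checking these predictions is much cheaper than learning them. A source policy makes no comparable prediction.

Our contributions are as follows.

1. We introduce $Q$Audit and prove an oracle inequality for its regret over an arbitrary list of sources and mappings (Theorem 1). It needs a realizable target class of low Bellman rank. It needs no coverage, Bellman completeness or known features.
2. We prove a matching lower bound on the leading term for a learner who knows that transfer is exact (Theorem 2).
3. We prove that the same guarantee is impossible when the source supplies only its policy and value (Theorem 3).

## 2 Related Work

**CDRL and value transfer.** Mappings across distinct spaces have been learned by aligning dynamics (Zhang et al., 2021) and, with guarantees, as maps that undo a state transformation (Mahajan et al., 2026). E. Chen et al. (2026) reuse source data through Bellman alignment. Li and Zhang (2026) adapt a pretrained value function online, and Golowich and Moitra (2022) study tabular Q-learning with predicted values. We take the mapped critic, its Bellman error as a measure of transferability, and the idea of a hybrid critic from Chen et al. (2026).

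**Hints and model selection.** The closest result we know is by Cutkosky et al. (2022). For linear bandits on the unit ball, they exploit an accurate action hint while keeping regret $\tilde O(d\sqrt T)$, and their bound grows polynomially in the number of hints. Theorem 3 shows that action hints lose this property on general action sets. Theorem 1 obtains it for critics in MDPs, with logarithmic dependence on their number.

Lattimore (2015) and Marinov and Zimmert (2021) prove lower bounds on the price of adaptation. Foster et al. (2019) use the principle that testing a model can be cheaper than learning it. For linear bandits with unknown sparsity $s$, Jin et al. (2024) obtain $\tilde O(s\sqrt{dT})$, against $\tilde O(\sqrt{sdT})$ when $s$ is known. They allow adversarial action sets, whereas our method replays policies in a fixed environment.

**Low Bellman rank.** Optimistic elimination with average Bellman errors is due to Jiang et al. (2017). It was developed by Dong et al. (2020), Du et al. (2021) and Jin et al. (2021); see Liu et al. (2025) for recent regret bounds. These guarantees are stated for a class that is trusted to be realizable. We use their optimism and their potential argument, but make no such assumption on the source list.

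**Borrowed tools.** Our audit is a form of precision sampling (Andoni et al., 2011). Policy certificates are due to Dann et al. (2019). Our lower bounds use soft covering (Han and Verdú, 1993).

## 3 Preliminaries

The target is a discounted MDP $(\mathcal S,\mathcal A,P,r,\gamma,\mu)$ with a finite action set of any size and initial state distribution $\mu$. Rewards lie in $[0,1]$ and have mean $r(s,a)$. Let $H=1/(1-\gamma)$, and let $d^\pi$ be the normalized discounted occupancy of a stationary policy $\pi$. Set
$$J(\pi)=\mathbb E_{d^\pi}[r]=(1-\gamma)V^\pi(\mu),\qquad J^*=\max_\pi J(\pi).$$

An *episode* starts from $\mu$ and ends after each step with probability $1-\gamma$. Its expected length is $H$, and its last state-action pair has law $d^\pi$. The regret of playing $\pi^{(1)},\dots,\pi^{(T)}$ is $R_T=\sum_t\big(J^*-J(\pi^{(t)})\big)$. In units of unnormalized return it is $HR_T$.

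A *critic* is a function $g:\mathcal S\times\mathcal A\to[0,H]$. Write $V_g(s)=\max_ag(s,a)$, and let $\pi_g$ be a fixed deterministic greedy policy. The average Bellman error of $g$ under $\pi$ is
$$\mathcal E(\pi,g)=\mathbb E_{d^\pi}[\,g-r-\gamma PV_g\,].$$

**Assumption 1 (Target class).** The learner has a finite class $\mathcal Q$ of critics containing some $g^*$ with $\|g^*-Q^*\|_\infty\le1/(2T)$. The matrix $[\mathcal E(\pi_g,g')]_{g,g'\in\mathcal Q}$ has rank at most $d$, where $d\ge1$ need not be known.

This is Q-type Bellman rank. It covers linear MDPs, where $r$ and $PV$ lie in a known $d$-dimensional space of bounded functions for every bounded $V$. A $1/(2T)$-net of the critics in that space satisfies the assumption with $\ln|\mathcal Q|\le d\ln(5HT)$.

**Inter-Domain Mapping Functions.** The learner also receives a nonempty, possibly infinite list of critics $f_1,f_2,\dots$. In CDRL each has the form
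$$f_i(s,a)=Q_{{\rm src},i}\big(\phi_i(s),\psi_i(a)\big),$$
so the list enumerates sources together with candidate mappings. We assume nothing about these critics. In particular, they need not belong to $\mathcal Q$ or have low Bellman rank.

**Notation.** The norm $\|\cdot\|$ is Euclidean. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $H$, $T$ and $1/\rho$, where $\rho\in(0,1)$ is the failure probability.

## 4 Methodology

### 4.1 Cross-Domain Bellman Consistency as a Prediction

**Definition 1 (Transferability).** The cross-domain Bellman error of $f_i$ is $\delta_i=\sup_\pi|\mathcal E(\pi,f_i)|$.

The integrand is the signed version of the error of Chen et al. (2026), taken for the greedy policy of $f_i$. We have $\delta_i\le2\|f_i-Q^*\|_\infty$, so a mapping that reproduces $Q^*$ has $\delta_i=0$.

For a critic $g$, define
$$\Delta_g=V_g-g\in[0,H],\qquad G(\pi,g)=\mathbb E_{d^\pi}[\Delta_g],\qquad \nu(g)=(1-\gamma)\mathbb E_\mu[V_g]\in[0,1].$$
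Lemma 1 gives the identity
$$\mathcal E(\pi,g)=\nu(g)-G(\pi,g)-J(\pi).\tag{1}$$
A critic $g$ and a number $v$ thus make the prediction $v-G(\pi,g)$ for the value of every policy $\pi$. Our method rests on three observations.

- **Predictions are cheap to compute.** Since $\Delta_g\ge0$, its variance is at most $H$ times its mean. On an $\epsilon$-optimal policy, the relevant predictions can be estimated with a number of episodes proportional to $1/\epsilon$. The resulting regret does not grow as $\epsilon\to0$.
- **Few policies matter.** Optimism probes only $\tilde O(d)$ policies $\pi_j$, each with a gap scale $\epsilon_j$. It needs the vector $(J(\pi_j)/\epsilon_j)_j$ to constant Euclidean accuracy.
- **Checking is cheaper than learning.** Call $\epsilon_j^{-2}$ episodes of $\pi_j$ a *unit*. Estimating the vector directly costs $\tilde O(d)$ units per probe. Fitting it from the first $i$ source critics costs $\tilde O(1+\ln i)$ units per probe. Checking the fit costs only $\tilde O(1)$ units per probe on average, provided that the precision is randomized.

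### 4.2 The $Q$Audit Algorithm

Let $L=\lceil16+2\ln(T/\rho)\rceil$ and $\mathcal V=\{0,1/T,\dots,1\}$. The routine $\mathrm{Est}(\pi,\alpha)$ plays $\pi$ for $\lceil L/\alpha^2\rceil$ episodes and returns the mean of their last rewards.

The algorithm proceeds in runs. A run has a probe budget $m$ and a precision $\beta$, and discards all earlier data. After $k$ probes it stores $(g_j,v_j,\epsilon_j,\hat G_j,y_j,\tilde y_j)$ for $j\le k$. Write $\pi_j=\pi_{g_j}$. The empirical prediction of a pair $(h,v)$ is the vector
$$\hat\theta(h,v)=\big((v-\hat G_j(h))/\epsilon_j\big)_{j\le k}.$$

**Algorithm 1 ($Q$Audit).** Start $\mathrm{Run}(1,1)$, and stop after $T$ episodes in total.

$\mathrm{Run}(m,\beta)$: Set $\mathcal F_\beta=\{f_i:i\le e^\beta\}$, $\iota=L+\ln|\mathcal Q\cup\mathcal F_\beta|$ and $v_0=1$. Draw $u_1,\dots,u_m$ independently and uniformly from $\{1/m,2/m,\dots,1\}$. Put
$$\tau_j=u_j/L,\qquad \chi_j(x)=\max\{x^2,1/L\}\,\mathbf 1\{x^2\ge\tau_j\}.$$
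For $k=0,\dots,m-1$:

1. **Fit.** If $\beta\ge m$, set $\zeta=y$. Otherwise let $\zeta$ be the vector closest to $y$ among the $\hat\theta(f,v)$ with $f\in\mathcal F_\beta$ and $v\in\mathcal V$.
2. **Audit.** If $\sum_{j\le k}\chi_j(\zeta_j-\tilde y_j)>201$, abandon this run and start $\mathrm{Run}(m,2\beta)$.
3. **Hybrid critic.** Among the pairs $(g,v)\in\mathcal Q\times\mathcal V$ with $v\le v_k$ and $\|\hat\theta(g,v)-\zeta\|\le43$, choose one with the largest $v$. If there is none, play arbitrarily until the end.
4. **Play.** For $\epsilon=\frac14,\frac18,\dots$, compute $\hat J=\mathrm{Est}(\pi_g,\epsilon/2)$, and stop once $v-\hat J\ge3\epsilon/2$. Set $j=k+1$ and $(g_j,v_j,\epsilon_j)=(g,v,\epsilon)$.
5. **Measure**, using three fresh batches in this order:
   - (a) Play $\pi_j$ for $\lceil32mH\iota/\epsilon_j\rceil$ episodes. Let $\hat G_j(h)$ be the mean of $\Delta_h$ over their last state-action pairs.
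   - (b) Set $y_j=\mathrm{Est}(\pi_j,\epsilon_j/\sqrt\beta)/\epsilon_j$.
   - (c) Set $\tilde y_j=\mathrm{Est}(\pi_j,\epsilon_j\sqrt{\tau_j}/2)/\epsilon_j$.

If the loop finishes, start $\mathrm{Run}(2m,\beta)$.

Before each episode, the algorithm announces the **certificate** $c_t=4\epsilon$, where $\epsilon$ is the current scale.

The critic that acts always belongs to the target class. The source only supplies the center $\zeta$ of its confidence set, and that center is used only after it passes the audit. We have not optimized the constants.

### 4.3 Theoretical Justification of $Q$Audit

**Theorem 1 (Adaptation to unknown transferability).** *Suppose Assumption 1 holds, and let*
$$\kappa=\min\Big\{d,\ \inf_i\big(1+\ln i+T\delta_i^2\big)\Big\}.$$
*With probability at least $1-\rho$, $Q$Audit satisfies $J^*-J(\pi^{(t)})\le c_t$ for all $t\le T$, and*
$$R_T\le\sum_{t\le T}c_t\le U=\tilde O\Big(\underbrace{\sqrt{d\kappa T}}_{(a)}+\underbrace{Hd^2(\kappa+\ln|\mathcal Q|)}_{(b)}\Big).$$
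*If the target has a single state, step 5(a) can be omitted and term (b) disappears.*

The proof is in Appendix B.1.

**Key Implications of Theorem 1.**

(1) *Useful sources are exploited.* If one of the first $e^K$ critics is exact, term (a) is $\tilde O(\sqrt{d(1+K)T})$. This holds for all $K$ at once. For example, suppose that one of $M$ sources matches the target after an unknown signed permutation of $p$ sensors and $q$ actuators. Then $K=O(\ln M+p\ln(2p)+q\ln(2q))$, whatever the value of $d$. An error $\delta_i$ adds $\tilde O(\sqrt d\,\delta_iT)$ to term (a).

(2) *Useless sources do not change the worst-case rate.* For every list, term (a) is $\tilde O(d\sqrt T)$. This is the minimax rate for Bellman rank $d$, by Theorem 2 with $K=d/100$.

(3) *Success is verifiable.* The policy with the smallest certificate is $(U/T)$-optimal. Its certificate is valid whether or not any source is accurate.

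Term (b) is of lower order once $T\gtrsim H^2d^3(\kappa+\ln|\mathcal Q|)^2/\kappa$. For shorter runs, or targets with extra structure, the certificates let us fall back on any other learner.

**Corollary 1.** *Under Assumption 1, suppose another learner has regret at most $B$ over $T$ episodes with probability $1-\rho'$, where $B$ is known. Run $Q$Audit, and switch to that learner when the next certificate would take $\sum_tc_t$ above $B$. Then $R_T\le2\min\{U,B\}$ with probability at least $1-\rho-\rho'$.*

Indeed, if $U\le B$ the switch never occurs. Otherwise each of the two parts costs at most $B$.

## 5 Lower Bounds

Both lower bounds use one state, $\gamma=0$ and Bernoulli rewards. The actions are a set $\mathcal C\subset\{\pm1\}^d$, possibly with one extra action $a_0$. For an unknown $w\in\{\pm1\}^d$, the mean rewards are
$$r_w(a)=\frac12+\frac{\epsilon\langle a,w\rangle}{d}\quad(a\in\mathcal C),\qquad r_w(a_0)=\frac12+\frac\epsilon2.\tag{2}$$
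The class $\mathcal Q=\{r_w\}$ satisfies Assumption 1, and Theorem 1 applies without term (b).

**Would it help to know that the source is transferable?** Not beyond logarithms, in the following range.

**Theorem 2.** *Let $150+2\ln(dT)\le K\le d/100$ and $T\ge dK$. There are a source critic, at most $e^K$ action mappings, and a family of targets of the form (2) with two properties. For every target in the family, one mapped critic equals $Q^*$. Every learner, even one told this, has expected regret at least $\sqrt{dKT}/250$ on some target in the family.*

The same order is known for sparse linear bandits (Lattimore and Szepesvári, 2020, §24.3). Theorem 2 realizes it with a single source and an unknown mapping.

**Could one transfer the policy instead of the critic?** Not with the same guarantee.

**Theorem 3.** *There is an absolute constant $c_0>0$ for which the following holds. Let $d\ge100\,(150+2\ln(dT))$ and $d\sqrt T\le B\le T/20$. There are $\epsilon$ and $\mathcal C$ in (2) such that any learner with expected regret at most $B$ for every $w$ has expected regret at least*
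$$c_0\,d^2T/B$$
*for some $w$ under which $a_0$ is the unique optimal action. This holds even if the learner is given the source policy $a_0$ and source value $\frac12+\frac\epsilon2$, both of which are exact for that $w$.*

A learner with worst-case regret $\tilde O(d\sqrt T)$ therefore suffers $\tilde\Omega(d\sqrt T)$ on an instance where its source policy and value are perfect. On the same family, $Q$Audit has regret $\tilde O(d\sqrt T)$ with any source critic and $\tilde O(\sqrt{dT})$ with an exact one. Of the triple $(\pi_{\rm src},V_{\rm src},Q_{\rm src})$, it is the action-value function that makes safe transfer profitable.

## 6 Concluding Remarks

Under low Bellman rank, an online learner can verify cross-domain Bellman consistency at a cost that does not affect the leading term of its regret, up to logarithms. Unknown transferability then carries no polynomial price for critics, although it does for policies.

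The results have several limitations:

- Steps 1 and 3 search over the list and the target class, so the method is not computationally efficient. We report no experiments.
- We do not claim that term (b), the dependence on $\delta_i$, or the bound for $\ln i\ll\ln(dT)$ is optimal.
- Protection against negative transfer is relative to regret guarantees. It is not an instance-by-instance comparison with another learner.
- Small Q-type rank is a real restriction. It generally fails for contextual bandits with unrestricted function classes, where adaptation has a price (Marinov and Zimmert, 2021).

# Appendices

## A Supporting Lemmas

Let $N$ be a sum of independent $[0,1]$-valued variables with mean $M$. From $\mathbb Ee^{N}\le e^{(e-1)M}$ and $\mathbb Ee^{-N}\le e^{-(1-1/e)M}$ we get
$$\Pr(N\ge2M+L)\le e^{-L},\qquad\Pr(N\le M/2-L)\le e^{-L}.\tag{3}$$

**Lemma 1 (Predictions).** *Identity (1) holds. Let $v^*=\lceil TJ^*\rceil/T$, and let $\bar v_i\in\mathcal V$ be nearest to $\nu(f_i)$. For every $\pi$,*
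$$|v^*-G(\pi,g^*)-J(\pi)|\le 2/T,\qquad G(\pi,g^*)\le J^*-J(\pi)+1/T,$$
$$|\bar v_i-G(\pi,f_i)-J(\pi)|\le\delta_i+1/T,\qquad G(\pi,f_i)\le J^*-J(\pi)+2\delta_i.$$

*Proof.* Telescoping gives $\mathbb E_{d^\pi}[V_g-\gamma PV_g]=\nu(g)$. Substituting $g=V_g-\Delta_g$ in the definition of $\mathcal E$ gives (1).

For $g=Q^*$, (1) reads $G(\pi,Q^*)=J^*-J(\pi)$. Since $\|\Delta_{g^*}-\Delta_{Q^*}\|_\infty\le1/T$, the first two inequalities follow. The third is immediate from (1).

For the fourth, $G(\pi_{f_i},f_i)=0$, so (1) gives $\nu(f_i)\le J^*+\delta_i$. Now apply (1) at $\pi$. ∎

**Lemma 2 (Audit).** *Fix $z\in\mathbb R^k$ with $k\le m$. With probability at least $1-2e^{-L}$ over $u_1,\dots,u_k$, every $z'$ with $|z_j'-z_j|\le\sqrt{\tau_j}/2$ for all $j$ satisfies*
$$\|z\|^2/8-2\le\sum_j\chi_j(z'_j)\le8\|z\|^2+1.$$

*Proof.* Fix $x\in\mathbb R^k$. If $x_j^2\ge1/L$, then $\chi_j(x_j)=x_j^2$. Otherwise $L\chi_j(x_j)$ is Bernoulli with mean in $[Lx_j^2-1/m,\,Lx_j^2]$. By (3), each of the bounds
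$$\sum_j\chi_j(x_j)\le2\|x\|^2+1,\qquad\sum_j\chi_j(x_j)\ge\|x\|^2/2-2$$
fails with probability at most $e^{-L}$. Use the first with $x=2z$ and the second with $x=z/2$.

It remains to check that $\chi_j(z_j/2)\le\chi_j(z_j')\le\chi_j(2z_j)$. The function $\chi_j$ is nonnegative and nondecreasing in the absolute value of its argument. If $\chi_j(z_j')>0$, then $|z_j'|\ge\sqrt{\tau_j}$, so $2|z_j|\ge|z_j'|$. If $\chi_j(z_j/2)>0$, then $|z_j|\ge2\sqrt{\tau_j}$, so $|z_j'|\ge|z_j|/2$. ∎

**Lemma 3 (Elliptical potential).** *Let $D\in\mathbb R^{n\times n}$ have rank at most $r$ and entries of absolute value at most $M$. Suppose $D_{jj}\ge1$ and $\sum_{i<j}D_{ij}^2\le R^2$ for all $j$. Then $n\le(2+R^2)\,r\ln(1+M^2n^2)$.*

*Proof.* The singular value decomposition gives $D_{ij}=\langle p_i,q_j\rangle$ in $\mathbb R^r$, with $\|q_j\|\le1$ and $\|p_i\|\le M\sqrt n$. Put $\Sigma_j=I+\sum_{i<j}p_ip_i^\top$. Then $q_j^\top\Sigma_jq_j\le1+R^2$, so Cauchy–Schwarz gives $p_j^\top\Sigma_j^{-1}p_j\ge1/(1+R^2)$. Hence
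$$\Big(1+\frac1{1+R^2}\Big)^n\le\det\Sigma_{n+1}\le(1+M^2n^2)^r.$$
Take logarithms and use $\ln(1+1/a)\ge1/(a+1)$. ∎

**Lemma 4 (Hidden codeword).** *Let $\epsilon\le1/4$, $150+2\ln(dn)\le K\le d/100$ and $n\epsilon^2\le dK/4000$. There is a set $\mathcal C\subset\{\pm1\}^d$ of size $\lfloor e^K\rfloor$ with the following properties.*

1. *Distinct $a,a'\in\mathcal C$ satisfy $\langle a,a'\rangle\le d/4$.*
2. *For $w$ uniform on $\{\pm1\}^d$, $\Pr(\max_{a\in\mathcal C}\langle a,w\rangle>d/4)\le0.01$.*
3. *Consider any strategy that makes $n$ adaptive queries to (2) in $\mathcal C$. Let $\bar P$ and $P_{\mathcal C}$ be the laws of its transcript and internal randomness when $w$ is uniform on $\{\pm1\}^d$ and on $\mathcal C$, respectively. Then $P_{\mathcal C}(E)\ge\bar P(E)-0.1$ for every event $E$. When $w$ is uniform on $\mathcal C$, the strategy identifies $w$ with probability at most $0.2$.*

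*Proof.* Draw $M=\lfloor e^K\rfloor$ points independently and uniformly. By Hoeffding's inequality, property 1 fails with probability at most $M^2e^{-d/32}<1/4$. Property 2 always holds, because $Me^{-d/32}\le0.01$.

For a sequence $\sigma\in(\{\pm1\}^d\times\{0,1\})^n$ of queries and answers, let $\ell_w(\sigma)$ be the product of the probabilities of its answers under $w$. With $w$ uniform on the cube, set
$$\bar\ell=\mathbb E_w\ell_w,\qquad\ell'_w=\ell_w\,\mathbf 1\{\ell_w\le e^{K/4}\bar\ell\}.$$
For each $\sigma$, Hoeffding's inequality shows that
$$\frac1M\sum_{c\in\mathcal C}\ell'_c(\sigma)\ge\mathbb E_w\ell'_w(\sigma)-0.05\,\bar\ell(\sigma)\tag{4}$$
fails with probability at most $\exp(-e^{K/2}/400)$. There are at most $e^{2dn}$ sequences, and $e^{K/2}\ge e^{75}dn$. We can therefore fix $\mathcal C$ satisfying property 1 and satisfying (4) for every $\sigma$.

Condition on the internal randomness, so that the strategy is deterministic. Flipping one coordinate of $w$ changes each mean by $2\epsilon/d$, and all means lie in $[1/4,3/4]$. The KL divergence between the two transcript laws is therefore at most $22n\epsilon^2/d^2$. For $w$ uniform on the cube, independence of its coordinates gives
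$$I(w;\sigma)\le\sum_{l=1}^dI(w_l;\sigma\mid w_{-l})\le22n\epsilon^2/d\le0.0055K.$$
The positive part of $\ln(\ell_w/\bar\ell)$ has mean at most $I(w;\sigma)+1$. By Markov's inequality,
$$\Pr(\ell_w>e^{K/4}\bar\ell)\le4(0.0055K+1)/K\le0.05.$$
Sum (4) over the transcripts in $E$ that are consistent with the strategy. This gives
$$P_{\mathcal C}(E)\ge\sum_{\sigma\in E}\frac1M\sum_c\ell'_c(\sigma)\ge\bar P(E)-0.1.$$

Taking $E$ to be the whole space shows that truncation removes mass at most $0.1$ from the joint law of $(c,\sigma)$. A guess $\hat c(\sigma)$ is therefore correct with probability at most
$$0.1+\frac1M\sum_\sigma\ell'_{\hat c(\sigma)}(\sigma)\le0.1+\frac{e^{K/4}}M\le0.2.$$
Finally, average over the internal randomness. ∎

## B Proofs of the Theorems

### B.1 Proof of Theorem 1

Within a run with $k$ completed probes, define vectors in $\mathbb R^k$ by
$$\theta_j=\frac{J(\pi_j)}{\epsilon_j},\qquad\theta_j(h,v)=\frac{v-G(\pi_j,h)}{\epsilon_j},\qquad\eta=y-\theta.$$
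Every run uses at least one episode, and every completed probe uses at least two. So there are at most $T$ runs, and $m\le T$ throughout. Step 5(b) spends at least $L\beta/\epsilon_j^2$ episodes on probe $j$, so
$$W:=\sum_{j\le k}\epsilon_j^{-2}\le\frac T{L\beta},\qquad\frac{\sqrt W}T\le\frac14.\tag{5}$$

**Step 1: The good event.** We use four events.

(E1) Every completed call $\mathrm{Est}(\pi,\alpha)$ is within $\alpha$ of $J(\pi)$. By Hoeffding's inequality, this fails with probability at most $2Te^{-L}$.

(E2) For every completed batch 5(a) and every $h\in\mathcal Q\cup\mathcal F_\beta$,
$$|\hat G_j(h)-G(\pi_j,h)|\le\sqrt{\frac{G(\pi_j,h)\,\epsilon_j}{16m}}+\frac{\epsilon_j}{16m}.$$
The variable $\Delta_h$ lies in $[0,H]$ and has variance at most $HG(\pi_j,h)$. By Bernstein's inequality and the choice of $\iota$, (E2) fails with probability at most $2Te^{-L}$.

(E3) In every run, for every $k$ and every $(f,v)\in\mathcal F_\beta\times\mathcal V$, the vector $b=\hat\theta(f,v)-\theta$ satisfies
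$$|\langle\eta,b\rangle|\le\|b\|^2/4+1.$$
The coordinate $b_j$ is determined before batch 5(b), and $\eta_j$ is conditionally sub-Gaussian with variance proxy $1/(4L\beta)$. Hence
$$\exp\Big(2L\beta\big(\pm\langle\eta,b\rangle-\|b\|^2/4\big)\Big)$$
is a supermartingale in $k$. It reaches $e^{2L\beta}\ge e^{L+\beta}$ with probability at most $e^{-L-\beta}$. A union bound over signs, pairs and runs bounds the failure probability by $2T(T+1)e^{-L}$.

(E4) In every run, $\sum_{j\le m}1/u_j\le3mL$, and the conclusion of Lemma 2 holds for $z=\zeta-\theta$ at every audit.

For the first claim, the variables $1/(mu_j)$ lie in $[0,1]$ and their sum has mean at most $1+\ln m\le L$. So (3) applies.

For the second claim, couple the run with a *free run*. It uses the same episodes in steps 4, 5(a) and 5(b), but omits steps 2 and 5(c) and ignores the episode limit. The free run is independent of $u_1,\dots,u_m$. The actual run agrees with it until the actual run ends, because audit data affect only when that happens. Condition on the free run, and apply Lemma 2 to each of its at most $m$ vectors $\zeta-\theta$. In total, (E4) fails with probability at most $T(2T+1)e^{-L}$.

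The four failure probabilities sum to at most $11T^2e^{-L}\le\rho$. We assume (E1)–(E4) from now on.

We record one consequence of (E2). Suppose $h\in\mathcal Q\cup\mathcal F_\beta$ and $G(\pi_j,h)\le\epsilon_j(4+x_j)$ for all $j\le k$, with $x_j\ge0$. Then
$$|\hat\theta_j(h,v)-\theta_j(h,v)|\le\sqrt{\frac{4+x_j}{16m}}+\frac1{16m}\le\frac{x_j}4+\frac1{\sqrt m}.$$
Since $k\le m$,
$$\|\hat\theta(h,v)-\theta(h,v)\|\le\|x\|/4+1.\tag{6}$$
With a single state, $G(\pi_j,h)$ is known exactly, and (6) holds without batch 5(a).

**Step 2: Every certificate is valid.** We show by induction within a run that
$$v_j\ge v^*\ge J^*,\qquad\epsilon_j\le v_j-J(\pi_j)\le4\epsilon_j.\tag{7}$$
Assume (7) for $j\le k$. By (E1) and (E4), the audit statistic lies between $\|\zeta-\theta\|^2/8-2$ and $8\|\zeta-\theta\|^2+1$. Therefore:
$$\text{if }\|\zeta-\theta\|\le5\text{, the audit passes;}\qquad\text{if it passes, }\|\zeta-\theta\|\le41.\tag{8}$$

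Suppose that it passes. Lemma 1 and (5) give $\|\theta(g^*,v^*)-\theta\|\le1/2$. Lemma 1 and (7) allow $x_j=1/(T\epsilon_j)$ in (6), and then $\|x\|\le1/4$. Thus $\|\hat\theta(g^*,v^*)-\theta\|<2$. Also $v^*\le v_k$. So $(g^*,v^*)$ is feasible in step 3, and the chosen pair $(g,v)$ has $v\ge v^*$.

In step 4, the bound $v-J(\pi_g)\le4\epsilon$ is trivial at $\epsilon=1/4$. If the step does not stop at scale $\epsilon$, then (E1) gives $v-J(\pi_g)<2\epsilon$, which is the same bound at the next scale. If it stops, then $v-J(\pi_g)\ge\epsilon$.

This proves (7) for $k+1$. It also shows that every episode, including those of an unfinished probe, satisfies $J^*-J(\pi^{(t)})\le c_t$.

**Step 3: The probe budget stays small.** Let $(g,v)$ be chosen after $k$ probes, and put $e=\theta(g,v)-\theta$. Since $v\le v_j$ for all $j\le k$, (7) gives
$$G(\pi_j,g)=v-J(\pi_j)-\epsilon_je_j\le\epsilon_j(4+|e_j|).$$
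Feasibility, (8) and (6) with $x_j=|e_j|$ give $\|e\|\le43+41+\|e\|/4+1$. Hence $\|e\|\le114$.

For a run with $n$ completed probes, define
$$D_{lj}=\frac{v_j-G(\pi_l,g_j)-J(\pi_l)}{\epsilon_l}=\frac{\mathcal E(\pi_{g_l},g_j)+v_j-\nu(g_j)}{\epsilon_l},\qquad l,j\le n.$$
This matrix has the following properties:

- Its rank is at most $d+1$, by Assumption 1.
- Its entries have absolute value at most $2H\sqrt T$, by (5).
- $D_{jj}\ge1$, by (7) and $G(\pi_j,g_j)=0$.
- $\sum_{l<j}D_{lj}^2\le114^2$, by the bound on $\|e\|$.

Lemma 3 and $n\le T$ give
$$n\le m^*:=13000\,(d+1)\ln(5H^2T^3).$$
The budget doubles only after $m$ probes are completed. Its final value therefore satisfies $\bar m\le2m^*$.

**Step 4: The precision stays small.** If $\beta\ge m$, then (E1) gives $\|\zeta-\theta\|^2=\|\eta\|^2\le k/\beta\le1$, so the audit passes.

Now suppose $\beta<m$ and $\beta\ge\max\{\ln i,T\delta_i^2\}$ for some $i$. Then $f_i\in\mathcal F_\beta$, and (5) gives $\delta_i\sqrt W\le1/4$. By Lemma 1, $\|\theta(f_i,\bar v_i)-\theta\|\le1/2$. Lemma 1 and (7) allow $x_j=2\delta_i/\epsilon_j$ in (6), and then $\|x\|\le1/2$. So $b=\hat\theta(f_i,\bar v_i)-\theta$ satisfies $\|b\|<2$.

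Let $z=\zeta-\theta$. The choice of $\zeta$ gives $\|z-\eta\|\le\|b-\eta\|$. Expanding and using (E3) for both $z$ and $b$,
$$\|z\|^2\le\|b\|^2+2\langle\eta,z\rangle-2\langle\eta,b\rangle\le\tfrac32\|b\|^2+\tfrac12\|z\|^2+4.$$
Thus $\|z\|^2\le20$, and the audit passes by (8).

The precision doubles only when an audit fails. Its final value therefore satisfies
$$\bar\beta\le2\min\Big\{\bar m,\ \inf_i\big(1+\ln i+T\delta_i^2\big)\Big\}=\tilde O(\kappa).$$

**Step 5: Summing the certificates.** Consider a call to $\mathrm{Est}$ at scale $\epsilon$ with accuracy $\epsilon/\sqrt\omega$, where $\omega\ge1$. It uses at most $2L\omega/\epsilon^2$ episodes, so it contributes at most $32L\omega$ to $\sum_tc_t^2$. A run starts at most $m$ probes, and each probe makes the following calls:

- Step 4 starts at most $1+\log_4T\le L$ calls, each with $\omega=4$.
- Step 5(b) makes one call with $\omega=\beta$.
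- Step 5(c) makes one call with $\omega=4L/u_j$.

By (E4), the values of $\omega$ in a run sum to at most
$$4mL+m\beta+12mL^2\le17m\beta L^2.$$
Each restart doubles $m\beta$. Over all runs, these episodes therefore have $\sum_tc_t^2\le1088\,\bar m\bar\beta L^3$. By Cauchy–Schwarz, their certificates sum to at most $33\sqrt{\bar m\bar\beta L^3T}$.

Each batch 5(a) contributes at most $256mH\iota$ to $\sum_tc_t$, and $\iota\le L+\ln|\mathcal Q|+\beta+1$. There are at most $1+\log_2(\bar m\bar\beta)\le2L$ runs. Altogether,
$$\sum_tc_t\le33\sqrt{\bar m\bar\beta L^3T}+512\,LH\bar m^2\big(L+\ln|\mathcal Q|+\bar\beta+1\big).$$
Substituting $\bar m=\tilde O(d)$ and $\bar\beta=\tilde O(\kappa)$ proves the theorem. The second summand is absent when step 5(a) is omitted. ∎

### B.2 Proof of Theorem 2

Set $n=T$ and $\epsilon=\sqrt{dK/(4000T)}\le1/4$, and take $\mathcal C$ from Lemma 4. The targets have action set $\mathcal C$ and parameter $w\in\mathcal C$.

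The source has action set $\{\pm1\}^d$ and critic
$$Q_{\rm src}(a)=\frac12+\frac{\epsilon\langle a,\mathbf 1\rangle}d.$$
For $c\in\mathcal C$, let $\psi_c$ be coordinatewise multiplication by $c$. Then $Q_{\rm src}\circ\psi_w=r_w=Q^*$.

Draw $w$ uniformly from $\mathcal C$, and guess it to be the learner's most frequently played action. By property 3 of Lemma 4, this guess is wrong with probability at least $0.8$. In that case $w$ is played at most $T/2$ times. By property 1, every other action has gap at least $3\epsilon/4$. The expected regret is therefore at least $0.3\,\epsilon T\ge\sqrt{dKT}/250$. ∎

### B.3 Proof of Theorem 3

Set
$$K=d/100,\qquad\epsilon=5B/T\le1/4,\qquad n=\big\lfloor dK/(4000\epsilon^2)\big\rfloor.$$
The hypotheses give $1\le n\le T/10$, so Lemma 4 supplies a set $\mathcal C$. The action set is $\mathcal C\cup\{a_0\}$.

Let $E$ be the event that the learner plays actions in $\mathcal C$ fewer than $n$ times. The rewards of $a_0$ do not depend on $w$, so we may treat them as internal randomness. The learner's first $n$ plays in $\mathcal C$, padded arbitrarily if there are fewer, then form a strategy as in Lemma 4. Its transcript and internal randomness determine whether $E$ occurs.

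Suppose $\bar P(E)\ge0.6$. Then $P_{\mathcal C}(E)\ge0.5$. For $w\in\mathcal C$, action $a_0$ has gap $\epsilon/2$, and on $E$ it is played at least $0.9T$ times. Some $w$ would then have expected regret at least
$$0.5\cdot0.9T\cdot\epsilon/2>B,$$
contrary to the hypothesis. Hence $\bar P(E^c)>0.4$.

Call $w$ *favorable* if $\max_{a\in\mathcal C}\langle a,w\rangle\le d/4$. For such $w$, action $a_0$ is optimal with value $\frac12+\frac\epsilon2$, and every other action has gap at least $\epsilon/4$. By property 2 of Lemma 4, with probability at least $0.39$ a uniform $w$ is favorable and $E^c$ occurs. Some favorable $w$ therefore has expected regret at least
$$0.39\,\frac{n\epsilon}4\ge\frac{0.39}4\cdot\frac{dK}{8000\,\epsilon}\ge c_0\,\frac{d^2T}B,$$
with $c_0=2\cdot10^{-8}$. ∎
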